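# MULTI-ARMED BANDITS WITH COVARIATES AND ANALYTIC REWARDS: THE EXACT REGRET AT LEADING ARM TRANSITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kim, Lai and Xu (2020) state that a change of the leading arm in a contextual bandit costs a regret of $O((\log n)^2)$ under smoothness conditions. We determine this cost for analytic reward functions. There are $k$ arms with normal noise, and the covariates are i.i.d. with a positive continuous density on a cube in $\mathbb R^p$. The mean rewards are holomorphic and square integrable on a given bounded convex complex neighborhood of the cube. At every instance whose leading arms meet each other and the faces of the cube transversally, the local minimax regret is $(\Lambda+o(1))(\log n)^{p+2}$. The constant $\Lambda$ is determined by the noise variances and by the rate at which the Monge–Ampère capacity of each arm's leading region grows when a constant is added to that arm's reward. It does not depend on the covariate density, and it is positive whenever the leading arm changes. It is attained by a rule that knows only the horizon and the complex neighborhood and is myopic after a short pilot stage. In particular, even analyticity does not give $O((\log n)^2)$ regret, in any dimension.

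*Key words and phrases:* Christoffel function, contextual multi-armed bandits, local asymptotic minimaxity, myopic rule, pluripotential theory.

## 1. Introduction and Background

For the allocation problem of Robbins (1952), Lai and Robbins (1985) found a lower bound for the regret with an explicit, instance-dependent constant, together with rules that attain it. We seek a result of this kind when the arms have nonparametric regression functions.

Covariates $x_1,x_2,\dots$ are i.i.d. with a positive continuous density $f$ on $D=[-1,1]^p$. An adaptive allocation rule $\phi$ chooses $\phi_t\in\{1,\dots,k\}$, where $k\ge2$, from $x_t$, the past observations and possibly independent randomization. It then observes
$$y_t=\mu_{\phi_t}(x_t)+\sigma_{\phi_t}\xi_t ,$$
where $\sigma_j>0$ and the $\xi_t$ are i.i.d. standard normal, independent of the covariates. The rule may depend on the horizon $n$. Its regret over $B\subset D$ is
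$$R_{n,\phi}(\mu,B)=\mathbb E_\mu\sum_{t=1}^n\Big(\max_j\mu_j(x_t)-\mu_{\phi_t}(x_t)\Big)1_B(x_t),\tag{1.1}$$
and we write $R_{n,\phi}(\mu)=R_{n,\phi}(\mu,D)$.

Section 1.1 reviews what is known about (1.1) when the leading arm changes within $B$, and Section 1.2 gives the background on analytic functions. Section 2 presents the lower bound and a rule that attains it. Section 3 discusses the scope of the results. The proofs are in Supplementary Material S1–S3.

### 1.1 Leading arm transitions in parametric and nonparametric models

Woodroofe (1979) and Sarkar (1991) showed that the myopic rule is asymptotically optimal in certain one-parameter Bayesian problems with a covariate. For linear reward functions that cross transversally, Goldenshluger and Zeevi (2009, 2013) obtained minimax regret of order $\log n$. Bastani, Bayati and Khosravi (2021) gave conditions under which the myopic rule has this order.

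For Hölder classes the minimax regret at a transition grows as a power of $n$; see Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu, Kallus and Mao (2022). The last paper shows that the exponent tends to zero as the smoothness increases, which does not identify the order for analytic functions. General bounds for kernel methods, such as those of Valko et al. (2013), are of order at least $\sqrt n$.

Kim, Lai and Xu (2020) organize their theory around leading arm transitions. Their Supplement S1 makes two statements that prompted the present work. The first is that the regret over a set containing transitions is $O((\log n)^2)$ under smoothness conditions, left unspecified, on the difference of the two leading means. The second is that their nonparametric approach cannot yield matching bounds as precise as the parametric ones.

We show that the first statement fails even for analytic means. We also show that a precise and attainable bound does exist for this infinite-dimensional class. We know of no published result that gives either its order or its constant.

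### 1.2 Analytic functions and capacity

Golubev, Levit and Tsybakov (1996) developed efficient estimation of analytic functions in Gaussian noise. Ibragimov (2001) showed that on a bounded interval the logarithmic factors in the risk depend on the norm used, an effect of the endpoints. The corresponding effect for polynomials of one variable is described by the endpoint asymptotics of Christoffel functions; see Danka and Totik (2018). Boundary effects are central to the bandit problem, because a good rule samples an arm almost exclusively where it leads, but needs its mean on the boundary of that region.

Let $\Omega\subset\mathbb C^p$ be a bounded convex open set that contains $D$ and is invariant under complex conjugation. Let $E\subset D$ be a nonempty compact union of $p$-dimensional parallelepipeds. Its extremal function and its capacity (Bedford and Taylor, 1982) are
$$\omega_E=\sup\{v:\ v\text{ plurisubharmonic on }\Omega,\ v\le1,\ v|_E\le0\},\qquad \operatorname{Cap}(E,\Omega)=\int_\Omega(dd^c\omega_E)^p ,$$
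where $dd^c=2\sqrt{-1}\,\partial\bar\partial$. We set $\operatorname{Cap}(\emptyset,\Omega)=0$. For $p=1$, $\omega_E$ is the harmonic measure of $\partial\Omega$ in $\Omega\setminus E$, and the capacity is $\int|\nabla\omega_E|^2$.

We use two known results. The first holds because parallelepipeds are regular in the sense of pluripotential theory and real compact sets are polynomially convex; see Klimek (1991, Chapters 4 and 5).

**(P1)** The function $\omega_E$ is continuous and plurisubharmonic. It vanishes exactly on $E$, is less than 1 in $\Omega$, and tends to 1 at $\partial\Omega$. Moreover $\operatorname{Cap}(E,\rho\Omega)\to\operatorname{Cap}(E,\Omega)$ as $\rho\uparrow1$.

The second is the solution of Kolmogorov's problem on widths, due to Zakharyuta and Nivoche; see Nivoche (2004). Bandtlow and Nivoche (2022) prove it for strictly hyperconvex domains and nonpluripolar compact sets, which include ours.

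**(P2)** Let $d_m(E,\Omega)$ be the Kolmogorov $m$-width, in the supremum norm on $E$, of the holomorphic functions on $\Omega$ that are bounded by 1. Then
$$-\log d_m(E,\Omega)\sim2\pi\,\{p!\,m/\operatorname{Cap}(E,\Omega)\}^{1/p}\qquad(m\to\infty).$$

## 2. Theory of Contextual Bandits with Analytic Rewards

Let $\mathcal A$ be the real Hilbert space of holomorphic functions in $L^2(\Omega)$ that are real on $\Omega\cap\mathbb R^p$. An instance is a vector $\mu=(\mu_1,\dots,\mu_k)\in\mathcal A^k$. We write $\|\cdot\|$ for the Hilbert norms of both $\mathcal A$ and $\mathcal A^k$.

### 2.1 Lower bound for the regret

The leading region of arm $j$ is
$$E_j(\mu)=\{x\in D:\ \mu_j(x)\ge\mu_i(x)\text{ for all }i\}.$$
The points of $\Gamma_{ij}=E_i\cap E_j$, $i\ne j$, are the *leading arm transitions*. The *constraints* of arm $j$ are the functions whose nonnegativity defines $E_j$, namely $\mu_j-\mu_i$ for $i\neq j$ and the $2p$ affine functions defining $D$.

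Call $\mu$ *regular* if, for every $j$ and every $x\in E_j$, the constraints of arm $j$ that vanish at $x$ have linearly independent gradients there. For $p=1$ this means that each transition is a simple crossing of two arms at an interior point. The regular instances form an open set. By Sard's theorem, applied on each face of $D$, adding almost any vector of constants to any instance makes it regular.

Let $\mu+\epsilon\mathbf 1_j$ denote the instance in which the constant $\epsilon$ is added to $\mu_j$. Define
$$\Lambda(\mu)=\frac{1}{2(4\pi)^p(p+2)!}\sum_{j=1}^k\sigma_j^2\,\frac{d}{d\epsilon}\bigg|_{\epsilon=0}\operatorname{Cap}\big(E_j(\mu+\epsilon\mathbf 1_j),\Omega\big).\tag{2.1}$$

**Theorem 1.** *Let $\mu^0$ be regular, and let $\delta_n\to0$ with $\log(1/\delta_n)=o(\log n)$.*

*(i) The derivatives in (2.1) exist at $\mu^0$, and $\Lambda$ is continuous on the regular instances. Moreover $\Lambda(\mu^0)>0$ if and only if $\mu^0$ has a leading arm transition.*

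*(ii) As $n\to\infty$,*
$$\inf_\phi\ \sup_{\|\mu-\mu^0\|\le\delta_n}R_{n,\phi}(\mu)\ \ge\ \big(\Lambda(\mu^0)+o(1)\big)(\log n)^{p+2}.\tag{2.2}$$

*(iii) If $B$ is relatively open in $D$ and contains a transition of $\mu^0$, then (2.2) holds for $R_{n,\phi}(\mu,B)$ with some positive constant in place of $\Lambda(\mu^0)$.*

*(iv) For any sequence of rules, one for each horizon,*
$$\limsup_{n\to\infty}R_{n,\phi}(\mu)/(\log n)^{p+2}\ge\Lambda(\mu)$$
*for all regular $\mu$ outside a meagre subset of $\mathcal A^k$.*

In (iii) the rule may explore outside $B$ at no cost. By (iv), a bound of $O((\log n)^2)$ fails even if its constant may depend on the instance.

### 2.2 Pilot sampling and myopic allocation

Let $m=\lceil(\log n)^{p+3/2}\rceil$ and $n_0=km$. The rule $\phi^*$ samples the arms cyclically in the first $n_0$ rounds. For $t\ge n_0$ it computes the ridge estimates
$$\hat\mu_{j,t}=\arg\min_{g\in\mathcal A}\Big\{\sum_{r\le t:\ \phi^*_r=j}(y_r-g(x_r))^2+\|g\|^2\Big\},\tag{2.3}$$
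and in round $t+1$ it pulls an arm that maximizes $\hat\mu_{j,t}(x_{t+1})$. The rule uses $n$ and $\Omega$. It does not use $f$, the variances, a bound on $\|\mu\|$, or any knowledge of the leading regions.

### 2.3 Asymptotic efficiency and an example

**Theorem 2.** *For every regular $\mu^0$ and every sequence $\delta_n\to0$,*
$$\sup_{\|\mu-\mu^0\|\le\delta_n}R_{n,\phi^*}(\mu)\le\big(\Lambda(\mu^0)+o(1)\big)(\log n)^{p+2}.$$
*Hence equality holds in (2.2), and $\phi^*$ is locally asymptotically minimax at all regular instances simultaneously.*

The proofs have three ingredients.

1. The regret in round $t$ is, to first order, an integral over the transitions of the variances of the estimated means.
2. For each arm, this integral is the derivative of a log-determinant as the leading region expands. The log-determinant is a population version of the information gain of Srinivas et al. (2010), and (P2) gives its asymptotics.
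3. An asymptotic formula cannot in general be differentiated. Lemma 3 justifies doing so here by transplanting extremal functions between neighboring leading regions.

**Example.** Let $p=1$, $k=2$ and $\Omega=\{|z|<R\}$ with $R>1$. Suppose that the only zero of $\mu_1-\mu_2$ in $D$ is a simple zero at the origin. Let $K$ denote the complete elliptic integral of the first kind, as a function of its modulus. The classical formula for the Grötzsch ring gives
$$\operatorname{Cap}([a,b],\Omega)=\frac{4K(r)}{K(\sqrt{1-r^2})},\qquad r=\frac{R(b-a)}{R^2-ab}.$$
By Legendre's relation, its derivative in $r$ is $2\pi/\{r(1-r^2)K(\sqrt{1-r^2})^2\}$. At $(a,b)=(0,1)$ we have $r=1/R$ and $-\partial r/\partial a=r(1-r^2)$. The local minimax regret is therefore asymptotic to
$$\frac{\sigma_1^2+\sigma_2^2}{24\,|\mu_1'(0)-\mu_2'(0)|\;K(\sqrt{1-R^{-2}})^2}\,(\log n)^3 .$$

## 3. Concluding Remarks

No smoothness condition satisfied by all of $\mathcal A$, such as infinite differentiability or real analyticity, can give $O((\log n)^2)$ regret at transitions. For instance, the six shifted sine curves simulated by Kim, Lai and Xu (2020) form a regular instance after their covariate interval is rescaled. Their local minimax regret has order $(\log n)^3$ for every $\Omega$ considered here.

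The regret is incurred near the transitions, but its constant is not local. Through the capacity, it depends on the whole leading region of each arm. The covariate density drops out: a higher density near a transition produces more close decisions and proportionally more information.

We have not treated nonregular instances, unknown $n$ or unknown $\Omega$. For proper subsets $B$ as in Theorem 1(iii), the two theorems give the exact order but not the constant.

---

# Supplementary Material

## S1 Variance at the boundary of a leading region

Fix a regular $\mu^0$, and let $\mu$ range over a sufficiently small ball around it. Positive constants $c,C$ may change from line to line and are uniform over this ball. Throughout, $L=\log t$ and $\ell=\log n$. Convergence in $\mathcal A$ implies convergence of all derivatives, uniformly on compact subsets of $\Omega$.

*Geometry of the leading regions.* Put $a_j=\mu_j-\max_{i\ne j}\mu_i$. Near a point of $E_j(\mu^0)$, the constraints vanishing at that point can be completed to a coordinate system, which remains one for nearby $\mu$. In these coordinates $E_j$ is locally a product of half-lines and lines. A finite cover gives the following facts.

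**(G1)** If $E_j(\mu^0)=\emptyset$, then $a_j\le-c$ on $D$. Otherwise, each point of $E_j$ is a vertex of a congruent copy, contained in $E_j$, of a fixed $p$-dimensional parallelepiped, and $\operatorname{dist}(x,E_j)\le C|a_j(x)|$ for $x\in D$.

**(G2)** The set $\{x\in D:|a_j(x)|\le\epsilon\}$ has volume at most $C\epsilon$. The points of $E_j$ at which two of its constraints are at most $\epsilon$ form a set of volume at most $C\epsilon^2$, which meets each $\Gamma_{ij}$ in area at most $C\epsilon$.

Here area $dS$ is $(p-1)$-dimensional measure, which is counting measure if $p=1$.

*Christoffel functions.* Let $\kappa_x\in\mathcal A$ represent evaluation at $x\in D$. For a Borel set $E\subset D$ and $t>0$, define
$$T_E=\int_E\kappa_x\otimes\kappa_x\,f(x)\,dx,\qquad \|g\|_{E,t}^2=\int_Eg^2f+\frac{\|g\|^2}{t},$$
$$Q_t^E(x)=\langle\kappa_x,(T_E+t^{-1}I)^{-1}\kappa_x\rangle=\max_{g\ne0}\frac{g(x)^2}{\|g\|_{E,t}^2}.$$
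The operator $T_E$ is positive and of trace class. The function $Q_t^E$ increases with $t$ and decreases with $E$. Taking $g=1$ shows that $Q_t^E\ge c$ for $t\ge1$. The regret will be governed by
$$J_{j,t}(\mu)=\sum_{i\ne j}\int_{\Gamma_{ij}}\frac{Q_t^{E_j}(x)f(x)}{|\nabla(\mu_i-\mu_j)(x)|}\,dS(x).$$

**Lemma 1.** *Let $E$ be $D$ or a nonempty $E_j(\mu)$. Let $t\ge3$, $g\in\mathcal A$, $z\in\mathbb C^p$ and $d=\operatorname{dist}(z,E)$. Then*
$$|g(z)|\le CL^p\,t^{C\sqrt d}\,\|g\|_{E,t}\quad\text{if }d\le c,\qquad |\nabla g(z)|\le CL^{p+2}\|g\|_{E,t}\quad\text{if }d\le cL^{-2}.$$

*Proof.* Assume $\|g\|_{E,t}=1$, and let $x\in E$ be nearest to $z$. On a polydisc of fixed radius about $x$ we have $|g|\le C\sqrt t$. Hence the Taylor polynomial $P$ at $x$ of degree $N=\lceil CL\rceil$ satisfies $|g-P|\le C$ on the polydisc of half that radius.

Shrink the parallelepiped of (G1) with vertex $x$ so that it lies in the smaller polydisc. The $L^2$ norm of $P$ on it is at most $C$. Map it affinely onto $[-1,1]^p$ and expand $P$ in products of orthonormal Legendre polynomials. By Bernstein's inequality, the Legendre polynomial of degree $r$ is bounded at $\zeta\in\mathbb C$ by
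$$(r+\tfrac12)^{1/2}\exp\{Cr\operatorname{dist}(\zeta,[-1,1])^{1/2}\}.$$
The Cauchy–Schwarz inequality gives $|P(z)|\le CN^pe^{CN\sqrt d}$, which proves the first bound. The second follows from Cauchy's estimate on discs of radius $cL^{-2}$. ∎

**Lemma 2.** *For each fixed $E$ as in Lemma 1, as $t\to\infty$,*
$$\log\det(I+tT_E)\sim b_p\operatorname{Cap}(E,\Omega)L^{p+1},\qquad b_p=\frac1{(4\pi)^p(p+1)!}.$$

*Proof.* Since $E$ has interior points, $T_E$ is injective. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues. The complexification of $\mathcal A$ is the space of all holomorphic functions in $L^2(\Omega)$, and $\lambda_{r+1}^{1/2}$ is the $r$-width of its unit ball in $L^2(E,f)$. This ball is uniformly bounded on $\rho\Omega$ for $\rho<1$. Hence, for $\rho$ close to 1,
$$\lambda_{r+1}^{1/2}\le C_\rho\,d_r(E,\rho\Omega).$$

Conversely, let $g$ be holomorphic with $|g|\le1$ on $\Omega$, and let $g^\perp$ be its component orthogonal to the first $r$ eigenvectors. Then $\|g^\perp\|\le C$ and $\int_E|g^\perp|^2f\le C\lambda_{r+1}$. Apply Lemma 1, with $t=1/\lambda_{r+1}$, to the two components of $g^\perp$ in $\mathcal A$. For large $r$ this gives
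$$d_r(E,\Omega)\le C\lambda_{r+1}^{1/2}\,|\log\lambda_{r+1}|^p .$$

By (P1) and (P2), these bounds imply $-\log\lambda_r\sim4\pi\{p!\,r/\operatorname{Cap}(E,\Omega)\}^{1/p}$. Equivalently,
$$N(s):=\#\{r:\lambda_r>e^{-s}\}\sim\frac{\operatorname{Cap}(E,\Omega)\,s^p}{(4\pi)^pp!}.$$
Finally, $\log\det(I+tT_E)=\int_{\mathbb R}N(s)(1+e^{s-L})^{-1}ds\sim\int_0^LN(s)\,ds$. ∎

*Comparison of neighboring instances.* We use the following theorem of Hörmander (1965). Let $\varphi$ be plurisubharmonic on a bounded pseudoconvex domain $\Omega$, and let $F$ be a $\bar\partial$-closed $(0,1)$-form with $\int|F|^2e^{-\varphi}<\infty$. Then $\bar\partial v=F$ has a solution with
$$\int_\Omega|v|^2e^{-\varphi}\le C_\Omega\int_\Omega|F|^2e^{-\varphi},$$
where $C_\Omega$ does not depend on $\varphi$. Using it to turn a local holomorphic function into a global one is a standard device in the study of Bergman kernels; see Tian (1990).

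**Lemma 3.** *For every $\eta>0$ there are $t_\eta$ and a neighborhood $\mathcal U_\eta$ of $\mu^0$ such that*
$$J_{j,t}(\mu)\le(1+\eta)\,J_{j,t^{1+\eta}}(\mu')\qquad\text{for all }\mu,\mu'\in\mathcal U_\eta\text{ and }t\ge t_\eta .$$

*Proof.* We may assume that $\eta$ is small and that $E^0=E_j(\mu^0)$ is nonempty. Write $E=E_j(\mu)$, $E'=E_j(\mu')$ and $\omega=\omega_{E^0}$.

*Step 1: a holomorphic map from $E$ to $E'$.* Let $u^\mu_\alpha$ be the constraints of arm $j$, and let $u_\alpha=u^{\mu^0}_\alpha$. For $z$ near $E^0$, consider the following system in the unknown vector $(\lambda_\alpha)$:
$$u^\mu_\alpha\Big(z+\sum_\beta\lambda_\beta\nabla u_\beta(z)\Big)=\big(1-\lambda_\alpha u_\alpha(z)\big)u_\alpha(z)\quad\text{for all }\alpha.\tag{S1}$$
When $\mu=\mu^0$ it has the solution $\lambda=0$, with Jacobian
$$(\nabla u_\alpha\cdot\nabla u_\beta)_{\alpha,\beta}+\operatorname{diag}(u_\alpha^2).$$
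By regularity this matrix is positive definite on $E^0$. It is therefore uniformly invertible on a complex neighborhood of $E^0$.

On that neighborhood, the implicit function theorem gives a unique small solution $\lambda(z)$. It is holomorphic, commutes with conjugation, and tends to zero uniformly as $\mu\to\mu^0$. Let $\Phi_\mu(z)$ be the argument of $u_\alpha^\mu$ in (S1). On a smaller neighborhood, $\Phi_\mu$ is biholomorphic and $C^1$-close to the identity, and its image contains a fixed neighborhood of $E^0$.

By (S1), $\Phi_\mu$ preserves the sign of every constraint at real points. Hence $\Phi=\Phi_{\mu'}\circ\Phi_\mu^{-1}$ maps $E$ onto $E'$ and $\Gamma_{ij}(\mu)$ onto $\Gamma_{ij}(\mu')$. Its inverse is defined on a fixed neighborhood $U\Subset\Omega$ of $E^0$.

*Step 2: growth of an extremal function.* Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $E^0$. By (P1), $\omega\ge c_0$ on the support of $\bar\partial\chi$, for some $c_0\in(0,1)$. Put $\theta=c_0\eta/10$.

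Given $x\in E$, choose $g$ with $\|g\|_{E,t}=1$ and $g(x)^2=Q_t^E(x)$. The function $w=L^{-1}\log|g|^2-2\theta$ is plurisubharmonic. If $\mathcal U_\eta$ is small and $t$ is large, Lemma 1 gives $w\le0$ on $E^0$. On the compact set $\{\omega\le1-\theta\}$ we have $|g|^2\le C_\theta t$, and so $w<1-\theta$ there.

The function equal to $\max(w,\omega)$ on $\{\omega<1-\theta\}$ and to $\omega$ elsewhere is therefore admissible in the definition of $\omega$. Hence $w\le\omega$ on $\{\omega<1-\theta\}$. Since $\eta$ is small, this set contains a neighborhood of the support of $\chi$. Put $G=g\circ\Phi^{-1}$. After shrinking $\mathcal U_\eta$, the continuity of $\omega$ gives
$$|G|^2\le t^{\omega+3\theta}\quad\text{on the support of }\chi .$$

*Step 3: correction to a global function.* Apply Hörmander's theorem with $\varphi=(1+\eta/2)L\omega$. It gives $v$ with $\bar\partial v=G\bar\partial\chi$ and
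$$\int_\Omega|v|^2\,t^{-(1+\eta/2)\omega}\le Ct^{3\theta-c_0\eta/2}=Ct^{-2\theta}.$$
In particular $\int_\Omega|v|^2\le Ct^{1+\eta/2}$.

Take a fixed neighborhood of $E^0$ on which $\chi=1$ and $\omega<\theta/2$. There $v$ is holomorphic and $\int|v|^2\le Ct^{-\theta}$. The mean value inequality gives $\sup_{E'}|v|^2\le C_\eta t^{-\theta}$, provided $\mathcal U_\eta$ is small.

The function $h_0=\chi G-v$ is holomorphic on $\Omega$. Its symmetrization $h(z)=\frac12\{h_0(z)+\overline{h_0(\bar z)}\}$ belongs to $\mathcal A$. As $t\to\infty$, uniformly in $x,\mu,\mu'$,
$$\|h\|^2=o(t^{1+\eta}),\qquad \sup_{E'}|h-G|=o(1).$$
For small $\mathcal U_\eta$, a change of variables gives $\int_{E'}G^2f\le1+\eta/4$. Also $G(\Phi(x))^2=Q_t^E(x)\ge c$. Using $h$ as a test function, we obtain for large $t$
$$Q_t^E(x)\le(1+\eta/2)\,Q^{E'}_{t^{1+\eta}}(\Phi(x))\qquad(x\in E).$$
Integrate this over the sets $\Gamma_{ij}(\mu)$. Under $\Phi$, the weights $f\,dS/|\nabla(\mu_i-\mu_j)|$ for the two instances differ by a factor tending to 1 as $\mu,\mu'\to\mu^0$. This proves the lemma. ∎

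**Lemma 4.** *The function $c_j(\epsilon)=\operatorname{Cap}(E_j(\mu^0+\epsilon\mathbf 1_j),\Omega)$ is differentiable at 0, and*
$$J_{j,t}(\mu)/L^{p+1}\to b_p\,c_j'(0)\quad\text{as }t\to\infty\text{ and }\mu\to\mu^0\text{ jointly}.$$

*Proof.* The case $E_j(\mu^0)=\emptyset$ is trivial. Otherwise put $E(s)=E_j(\mu^0+s\mathbf 1_j)=\{a_j\ge-s\}$, where $a_j$ refers to $\mu^0$. By the coarea formula, $T_{E(s)}$ is Lipschitz in trace norm for small $s$. Its derivative is almost everywhere
$$\int_{\{a_j=-s\}}\kappa_x\otimes\kappa_x\,\frac{f\,dS}{|\nabla a_j|}.$$
Since $\operatorname{tr}\{(I+tT_E)^{-1}t\,\kappa_x\otimes\kappa_x\}=Q_t^E(x)$, it follows that
$$\log\det(I+tT_{E(\epsilon)})-\log\det(I+tT_{E(0)})=\int_0^\epsilon J_{j,t}(\mu^0+s\mathbf 1_j)\,ds.\tag{S2}$$

Let $\underline J$ and $\overline J$ be the joint lower and upper limits of $J_{j,t}(\mu)/L^{p+1}$. Fix $\eta$, and take $\epsilon\ne0$ so small that $\mu^0+s\mathbf 1_j\in\mathcal U_\eta$ for $|s|\le|\epsilon|$. Apply Lemma 3 in both directions to $\mu$ and $\mu^0+s\mathbf 1_j$, and average over $s$ between 0 and $\epsilon$. By (S2) and Lemma 2,
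$$(1+\eta)^{-p-2}\,\overline J\ \le\ b_p\,\frac{c_j(\epsilon)-c_j(0)}{\epsilon}\ \le\ (1+\eta)^{p+2}\,\underline J .$$
In particular $\overline J<\infty$. Let $\epsilon\to0$ and then $\eta\to0$. ∎

**Lemma 5.** *Let $B$ be relatively open in $D$, let $B_0\subset B$ be compact, and put $F_j=E_j(\mu^0)\cup(D\setminus B)$. For large $t$,*
$$Q_t^{F_j}(x)\ge cL^{p+1}\qquad\text{for all }x\in\Gamma_{ij}(\mu^0)\cap B_0,$$
*where $c$ may depend on $B$ and $B_0$.*

*Proof.* Let $u=\mu_j^0-\mu_i^0$ and $\psi(y)=\nabla u(x)\cdot(y-x)+A|y-x|^2$. We have $u\ge0$ on $E_j$, and $|y-x|\ge c$ on $D\setminus B$. Hence, for a large constant $A$, Taylor's theorem gives
$$\psi(y)\ge|u(y)|+|y-x|^2\quad\text{on }F_j .$$
Since $|\nabla u(x)|\ge c$, the set $\{y\in F_j:\psi(y)\le s^2\}$ has volume at most $Cs^{p+1}$.

Choose a constant $R$ with $R^2\ge\sup_D\psi$, and let $\mathcal T_N$ be the Chebyshev polynomial of odd degree $N$. Then
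$$P=\bigg\{\frac{\mathcal T_N(\sqrt\psi/R)}{N\sqrt\psi/R}\bigg\}^{p+1}$$
is a polynomial in $y$ with $P(x)^2=1$ and $\|P\|\le e^{CN}$. On $F_j$ it satisfies $|P|\le\min\{1,R/(N\sqrt\psi)\}^{p+1}$. Summing over dyadic ranges of $N\sqrt\psi$ gives $\int_{F_j}P^2f\le CN^{-p-1}$.

Take $N$ asymptotic to a sufficiently small multiple of $L$. Then $\|P\|^2_{F_j,t}\le CL^{-p-1}$, as required. ∎

## S2 Proof of Theorem 1

*Proof of (i).* Lemma 4 gives the existence of the derivatives, and shows that
$$\frac1{2L^{p+1}}\sum_j\sigma_j^2J_{j,t}(\mu)\to(p+2)\Lambda(\mu^0)\qquad(t\to\infty,\ \mu\to\mu^0).\tag{S3}$$
Because this limit is joint and holds at every regular instance, $\Lambda$ is continuous.

If there is no transition, every $J_{j,t}(\mu^0)$ is zero. If some $\Gamma_{ij}$ is nonempty, it has positive area by regularity. Lemma 5 with $B=B_0=D$ then gives $\Lambda(\mu^0)>0$.

*Proof of (ii) and (iii).* As in Goldenshluger and Zeevi (2009, 2013), we reduce allocation to estimation of the decision boundary and apply the van Trees inequality.

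Assume that a transition exists. For (ii) take $B=B_0=D$. For (iii) take a compact $B_0\subset B$ that meets some $\Gamma_{ij}$ in positive area. The symbols $E_j$, $\Gamma_{ij}$ and $a_j$ now refer to $\mu^0$, and $F_j$ is as in Lemma 5.

Decreasing $\delta_n$ if necessary, we may assume that $\delta_n\le e^{-\sqrt\ell}$ and still $\delta_n=n^{-o(1)}$. It suffices to consider rules for which
$$\sup_{\|\mu-\mu^0\|\le\delta_n}R_{n,\phi}(\mu,B)\le\ell^{p+3}.\tag{S4}$$
Fix $\eta\in(0,1)$, let $n^\eta\le t<n$, and put $s=t^{1-\eta}$. All $o(1)$ terms below are uniform in $t$, in the transition point $x$, and in rules satisfying (S4).

*A least favorable subfamily.* Let $\mathcal V_j$ be the span of the eigenvectors of $T_{F_j}$ with eigenvalues above $n^{-2}$. Since $T_{F_j}\preceq T_D$, Lemma 2 shows that $M=\sum_j\dim\mathcal V_j\le C\ell^{p+1}$.

Put $\rho=\delta_n/\sqrt M=n^{-o(1)}$. Let $\mu-\mu^0\in\prod_j\mathcal V_j$ have independent coordinates in an orthonormal basis, each with density $\rho^{-1}\cos^2(\pi v/2\rho)$ on $[-\rho,\rho]$. This prior is supported in $\|\mu-\mu^0\|\le\delta_n$. Its Fisher information in a direction $h$ is $\pi^2\|h\|^2/\rho^2$. In this section $\mathbb E$ includes the average over the prior.

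*Reduction to estimation.* Let $x\in\Gamma_{ij}\cap B_0$ be a point at which all other constraints of arm $i$ exceed $\sqrt{\delta_n}$. Write $\nabla(\mu_i^0-\mu_j^0)(x)=b\nu$, where $b>0$ and $|\nu|=1$. Consider the segment $x+v\nu$, $|v|\le A\delta_n$, where $A$ is a large constant.

For large $n$ this segment lies in $B$, and $i,j$ are the two best arms on it for every $\mu$ in the support of the prior. Along it, $\mu_i-\mu_j$ has slope $(1+o(1))b$ and a unique zero $v=\vartheta(\mu)$. Distinct segments are disjoint, and the volume element on their union is $(1+o(1))\,dS\,dv$.

The first $t$ rounds and the randomization determine the arm $\phi_{t+1}(y)$ that would be pulled at each covariate value $y$. Define
$$\hat\vartheta=A\delta_n-\operatorname{Leb}\{v:\ |v|\le A\delta_n,\ \phi_{t+1}(x+v\nu)=i\}.$$
The measures of $\{v>\vartheta:\phi_{t+1}\ne i\}$ and $\{v<\vartheta:\phi_{t+1}=i\}$ differ by $\hat\vartheta-\vartheta$. One of these sets therefore has measure at least $|\hat\vartheta-\vartheta|$, and it lies on one side of $\vartheta$. Hence the loss in round $t+1$, integrated against $f$ along the segment, is at least
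$$(1-o(1))\,f(x)\,b\,(\hat\vartheta-\vartheta)^2/2.\tag{S5}$$

For any direction $h\in\prod_j\mathcal V_j$, the van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac{(\mathbb E\,\partial_h\vartheta)^2}{\mathbb E\sum_{r\le t}h_{\phi_r}(x_r)^2/\sigma^2_{\phi_r}+\pi^2\|h\|^2/\rho^2}.\tag{S6}$$
The information has this form because the score is the martingale $\sum_{r\le t}h_{\phi_r}(x_r)\xi_r/\sigma_{\phi_r}$.

*Choice of direction.* Let $g_j$ be the projection of $(T_{F_j}+s^{-1}I)^{-1}\kappa_x$ onto $\mathcal V_j$. Expansion in eigenvectors shows that
$$g_j(x)=\|g_j\|^2_{F_j,s}=:q_j .$$
For an omitted eigenvalue $\lambda\le n^{-2}$ we have $(\lambda+s^{-1})^{-1}\le2n^{-1}(\lambda+n^{-2})^{-1}$. Therefore, by Lemma 1,
$$0\le Q_s^{F_j}(x)-q_j\le2n^{-1}Q^{E_j}_{n^2}(x)=o(1),\qquad c\le q_j\le C\ell^{2p}.$$

Define $g_i$ and $q_i$ in the same way. Take $h_i=\sigma_i^2g_i$ and $h_j=-\sigma_j^2g_j$, with all other components zero, and put $q=\sigma_i^2q_i+\sigma_j^2q_j$. By the gradient bound in Lemma 1, $g_i$ and $g_j$ vary by $o(1)$ along the segment. Implicit differentiation gives
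$$\partial_h\vartheta=-(1+o(1))\,q/b .$$

*The information available to the rule.* To bound $\mathbb E\sum_{r\le t,\ \phi_r=j}g_j(x_r)^2$, divide the rounds into three classes.

(a) Rounds with $x_r\in F_j$ contribute at most $t\int_{F_j}g_j^2f\le tq_j$.

(b) Rounds with $-\sqrt{\delta_n}\le a_j(x_r)<0$ contribute at most $Ct\sqrt{\delta_n}\,\ell^{2p}q_j=o(tq_j)$, by (G1), (G2) and Lemma 1.

(c) In each remaining round, $x_r\in B$ and pulling arm $j$ costs at least $\sqrt{\delta_n}/2$. By (S4), the expected number of these rounds is at most $n^{o(1)}$. Each contributes at most $C\|g_j\|^2\le Csq_j$. Since $s/t\le n^{-\eta^2}$, their total is $o(tq_j)$.

The same bounds hold for arm $i$. The prior information is at most $n^{o(1)}sq=o(tq)$. So the denominator in (S6) is at most $(1+o(1))tq$, and
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge(1-o(1))\,q/(tb^2).$$

*Conclusion.* Insert this in (S5) and integrate over $x$. By (G2), the excluded part of $\Gamma_{ij}$ has area $O(\sqrt{\delta_n})$, while $q\le C\ell^{2p}$. The Bayes regret over $B$ in round $t+1$ is thus at least
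$$\frac{1-o(1)}{2t}\sum_{i<j}\int_{\Gamma_{ij}\cap B_0}\frac{\sigma_i^2Q_s^{F_i}+\sigma_j^2Q_s^{F_j}}{|\nabla(\mu_i^0-\mu_j^0)|}\,f\,dS .$$
Summing over $t$ and using Lemma 5 proves (iii).

When $B=D$, the sum of integrals equals $\sum_j\sigma_j^2J_{j,s}(\mu^0)$. By (S3), summation over $n^\eta\le t<n$ gives
$$(1-o(1))(1-\eta)^{p+1}(1-\eta^{p+2})\,\Lambda(\mu^0)\,\ell^{p+2}.$$
Letting $\eta\to0$ proves (ii).

*Proof of (iv).* For fixed $n$ and $\phi$, the law of the observations is continuous in $\mu$ in total variation. Hence $R_{n,\phi}$ is continuous. For $N\ge2$, the set of regular $\mu$ satisfying
$$R_{n,\phi}(\mu)\le(\Lambda(\mu)-1/N)(\log n)^{p+2}\quad\text{for all }n\ge N$$
is therefore closed in the open set of regular instances. By (i) and (ii) it has no interior point. The union of these sets over $N$ is meagre and contains every exception to (iv). ∎

## S3 Proof of Theorem 2

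All estimates in this section are uniform over $\|\mu-\mu^0\|\le\delta_n$, and $n$ is large. The symbols $E_j$, $\Gamma_{ij}$ and $a_j$ refer to $\mu$, and $\phi=\phi^*$. Put
$$V_{j,t}=I+\sum_{r\le t,\ \phi_r=j}\kappa_{x_r}\otimes\kappa_{x_r},\qquad S_{j,t}=\sigma_j\sum_{r\le t,\ \phi_r=j}\xi_r\kappa_{x_r},\qquad W_{j,t}=I+tT_{E_j}.$$
The error of (2.3) is $e_{j,t}=\hat\mu_{j,t}-\mu_j=V_{j,t}^{-1}(S_{j,t}-\mu_j)$.

*Exponential bounds.* We use the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse, Wu and Ramdas, 2023). It states that, with probability at least $1-\alpha$,
$$\|V_{j,t}^{-1/2}S_{j,t}\|^2\le\sigma_j^2\{\log\det V_{j,t}+2\log(1/\alpha)\}\quad\text{for all }t .$$
For $t\le n$, concavity of $\log\det$ and Lemmas 1 and 2 give
$$\log\det V_{j,t}\le\log\det(I+n^2T_D)+n^{-2}\sum_{r\le t}Q^D_{n^2}(x_r)\le C\ell^{p+1}.$$
Take $\alpha=n^{-3}$. Outside an event of probability $O(n^{-3})$,
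$$\|V_{j,t}^{1/2}e_{j,t}\|^2\le C\ell^{p+1}\qquad\text{for all }j\text{ and }t\le n.\tag{S7}$$

Next let $E$ be $D$ or a nonempty $E_j$, let $m\le t\le n$, and put $W=I+tT_E$. For a nonrandom set $A\subset E$ and a nonrandom set $\mathcal N$ of at most $t$ rounds, we claim that
$$-t^{-1/4}W\preceq\sum_{r\in\mathcal N}1_A(x_r)\,\kappa_{x_r}\otimes\kappa_{x_r}-|\mathcal N|\,T_A\preceq t^{-1/4}W\tag{S8}$$
with probability at least $1-n^{-5}$.

Indeed, after multiplication by $W^{-1/2}$ on both sides, each summand has Hilbert–Schmidt norm at most $\sup_EQ_t^E/t\le CL^{2p}/t$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that a sum of $t$ independent centered vectors of norm at most $b$ exceeds $\epsilon$ in norm with probability at most $2\exp\{-\epsilon^2/(2tb^2)\}$. Here the bound is $2\exp(-c\sqrt t/L^{4p})$, which is at most $n^{-5}$ because $t\ge\ell^{5/2}$.

We shall use (S8) for $O(n)$ nonrandom choices. Let $\mathcal G$ be the event on which these, (S7), and the counting bound (S11) below all hold. Then $\mathbb P(\mathcal G^c)=O(n^{-3})$, so $\mathcal G^c$ contributes $o(1)$ to the regret. We work on $\mathcal G$ until expectations are taken.

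*Stability of myopic allocation.* Applied to the pilot rounds, (S8) gives $V_{j,n_0}\succeq\frac12(I+mT_D)$. By (S7) and Lemma 1,
$$\sup_D|e_{j,t}|\le C\ell^{-1/4}(\log\ell)^p=o(1)\qquad(t\ge n_0).$$
Thus every arm chosen after the pilot stage has loss $o(1)$. By (G1), it has a nonempty leading region, at distance $o(1)$ from the current covariate.

We prove by induction on $t\ge n_0$ that
$$V_{j,t}\succeq W_{j,t}/(4k)\quad\text{for all }j.\tag{S9}$$
First we record a consequence. Together with (S7), (S9) gives $\|e_{j,t}\|^2_{E_j,t}\le C\ell^{p+1}/t$. Let $\Delta$ be the loss of the myopic choice at any $x\in D$ in round $t+1$. It is at most the sum of the absolute errors of the chosen and leading arms. Hence (G1) and Lemma 1 give
$$\Delta\le C\ell^{(p+1)/2}L^p\,t^{-1/2+C\sqrt\Delta}.$$
Put $\gamma=1/(2p+3)$, so that $\ell^{p+1}\le t^{1-\gamma}$. Since $\Delta=o(1)$, we first obtain $\Delta\le t^{-\gamma/3}$. Substituting this back gives
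$$\Delta\le\varepsilon_t:=C\ell^{(p+1)/2}L^pt^{-1/2}.\tag{S10}$$

For $t\le2n_0$, (S9) follows from the pilot stage. Let $t>2n_0$, and assume (S9) at earlier times. By (S10), arm $j$ was pulled in every round $r\in(t/2,t]$ with $x_r\in A:=\{a_j>t^{-\gamma/3}\}$. By (G2) and Lemma 1,
$$\operatorname{tr}\big(W_{j,t}^{-1}\,tT_{E_j\setminus A}\big)=\int_{E_j\setminus A}Q_t^{E_j}f\le CL^{2p}t^{-\gamma/3}=o(1).$$
Now (S8) yields $V_{j,t}\succeq(\frac12-o(1))W_{j,t}$, which completes the induction.

Put $t_1=\exp\{(\log\ell)^2\}$. By (S10) and (G2), the regret up to time $t_1$ is at most
$$Cn_0+C\sum_{n_0\le t\le t_1}\varepsilon_t^2\le C\ell^{p+3/2}+C\ell^{p+1}(\log\ell)^{4p+2}=o(\ell^{p+2}).$$
From now on $t\ge t_1$, so that $\ell=t^{o(1)}$ and $\varepsilon_t=t^{-1/2+o(1)}$.

*The design to first order.* By (G2) and Hoeffding's inequality, outside an event of probability $O(n^{-3})$,
$$\#\{n_0<r\le t:\ \min_j|a_j(x_r)|\le\varepsilon_{r-1}\}\le t^{2/3}\qquad(t_1\le t\le n).\tag{S11}$$
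Indeed, this count is a sum of independent indicators with mean at most $t^{1/2+o(1)}$.

For an arm with $E_j\neq\emptyset$, compare $V_{j,t}-V_{j,n_0}$ with $\sum_{r\le t}1_{E_j}(x_r)\,\kappa_{x_r}\otimes\kappa_{x_r}$. By (S10) and (S11), these sums differ in at most $n_0+t^{2/3}$ terms. Each such term has $\operatorname{dist}(x_r,E_j)=o(1)$, so Lemma 1 gives
$$\langle\kappa_{x_r},W_{j,t}^{-1}\kappa_{x_r}\rangle\le t^{-1+o(1)}.$$
Put $\widetilde W_{j,t}=V_{j,n_0}+tT_{E_j}$, and note that $\widetilde W_{j,t}\succeq W_{j,t}$. Using (S8) with $A=E_j$, we conclude that
$$(1-2t^{-1/4})\widetilde W_{j,t}\preceq V_{j,t}\preceq(1+2t^{-1/4})\widetilde W_{j,t}.\tag{S12}$$

*Regret as a surface integral.* Suppose that arm $j$ is wrongly chosen at $y\in E_i$ in round $t+1$. Then $\mu_i(y)-\mu_j(y)\le\varepsilon_t$. By (G2), points at which a second constraint of arm $i$ is below a large multiple of $\varepsilon_t$ contribute $O(\varepsilon_t^3)$ to the regret. Every other such $y$ lies on a normal segment of length $O(\varepsilon_t)$ through some $x\in\Gamma_{ij}$.

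On this segment, Lemma 1 gives $|\nabla e_{i,t}|+|\nabla e_{j,t}|\le CL^2\varepsilon_t=o(1)$. So the true and estimated differences of the two arms both have slope $(1+o(1))b$, where $b=|\nabla(\mu_i-\mu_j)(x)|$. Their signs can differ only on an interval with endpoint $x$ and length at most $(1+o(1))|e_{i,t}(x)-e_{j,t}(x)|/b$. The loss in round $t+1$, integrated against $f$, is therefore at most
$$\frac{1+o(1)}2\sum_{i<j}\int_{\Gamma_{ij}}\frac{(e_{i,t}-e_{j,t})^2}{|\nabla(\mu_i-\mu_j)|}\,f\,dS+C\varepsilon_t^3.\tag{S13}$$

This bound uses only the conditions defining $\mathcal G$ up to time $t$. Denote that event by $\mathcal G_t$. It is independent of $x_{t+1}$, so the regret in round $t+1$ is bounded by the expectation of (S13) on $\mathcal G_t$, plus $O(n^{-3})$.

*Variance and bias.* Fix $x\in\Gamma_{ij}$ and put $w_{j,t}=\widetilde W_{j,t}^{-1}\kappa_x$. By (S7), (S12) and Lemma 1, on $\mathcal G_t$,
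$$e_{j,t}(x)=\langle w_{j,t},S_{j,t}\rangle-\langle w_{j,t},\mu_j\rangle+O(t^{-1/4}\varepsilon_t).\tag{S14}$$

The vector $w_{j,t}$ depends only on the pilot covariates, which are independent of the noise. Conditionally on them, the first terms of (S14) for arms $i$ and $j$ are sums of martingale differences. They are orthogonal because the two arms are pulled in different rounds. Moreover, by (S12),
$$\mathbb E\langle w_{j,t},S_{j,t}\rangle^2=\sigma_j^2\,\mathbb E\langle w_{j,t},(V_{j,t}-I)w_{j,t}\rangle\le(1+o(1))\,\sigma_j^2\,\frac{Q_t^{E_j}(x)}t+O(n^{-2}).\tag{S15}$$
The last term accounts for $\mathcal G^c$, on which the quadratic form is at most $Cn$.

For the bias, treat $t$ as a real variable and observe that
$$\|w_{j,t}\|^2\le\langle w_{j,t},V_{j,n_0}w_{j,t}\rangle=\frac d{dt}\Big\{t\,\langle\kappa_x,\widetilde W_{j,t}^{-1}\kappa_x\rangle\Big\}.$$
The right side decreases in $t$, as one sees by diagonalizing $V_{j,n_0}^{-1/2}T_{E_j}V_{j,n_0}^{-1/2}$. Hence
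$$\sum_{t=1}^n\langle w_{j,t},\mu_j\rangle^2\le\|\mu_j\|^2\,n\,\langle\kappa_x,\widetilde W_{j,n}^{-1}\kappa_x\rangle\le CQ_n^{E_j}(x).\tag{S16}$$

*Conclusion.* Insert (S14)–(S16) into (S13), using $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$. The terms $\varepsilon_t^3$ and $t^{-1/2}\varepsilon_t^2$ are $t^{-3/2+o(1)}$, so their sums are bounded. For every $\eta>0$ we obtain
$$R_{n,\phi^*}(\mu)\le(1+\eta+o(1))\sum_{t_1\le t<n}\frac1{2t}\sum_j\sigma_j^2J_{j,t}(\mu)+C_\eta\sum_jJ_{j,n}(\mu)+o(\ell^{p+2}).$$
By (S3), the sum over $t$ is $(\Lambda(\mu^0)+o(1))\ell^{p+2}$, and the second term is $O(\ell^{p+1})$. Letting $\eta\to0$ proves the theorem. ∎

## Additional References

Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems*. Ph.D. thesis, University of Alberta.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

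Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* **113**, 89–152.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Tian, G. (1990). On a set of polarized Kähler metrics on algebraic manifolds. *J. Differential Geom.* **32**, 99–130.

Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023). On the sublinear regret of GP-UCB. In *Advances in Neural Information Processing Systems* **36**.
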